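# Exact Asymptotics for the Marginal Likelihood and the Order of Bernstein–Dirichlet Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Bernstein–Dirichlet prior, the amount of smoothing is set by the posterior distribution of the polynomial order $k$. We determine this distribution to first order, together with the penalty that should replace BIC in approximating it. The true density is assumed strictly positive, and the base measure has a density bounded away from zero and infinity.

We first find the exact logarithmic asymptotics of the prior mass of a ball of radius $k^{-\lambda/2}$ around a density of smoothness greater than $\lambda$. The constant has a phase transition at $\lambda=12/5$. We deduce a Schwarz formula, with an explicit penalty of order $\sqrt k(\log n)^{3/2}$, for orders that grow like a power of $n$ less than two and are large enough to control the approximation error.

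We then consider densities whose Chebyshev remainders decay regularly with exponent $\beta$, and heavy-tailed priors on $k$. If $\beta<12/5$, or if the roughness of the density is spatially concentrated, the posterior order and the number of clusters obey laws of large numbers with explicit constants, and the cluster locations follow the arcsine law.

## 1 Introduction

The Bernstein–Dirichlet prior (Petrone, 1999) describes data in $[0,1]$ as follows:

(a) the order $k$ has probability mass function $p$;

(b) independently, $F$ is a Dirichlet process with parameter $MF_0$;

(c) given $k$ and $F$, labels $Y_1,\dots,Y_n$ are i.i.d. from $F$, and $X_i$ is drawn from the beta density $\phi_j$ with parameters $(j,k-j+1)$, where $j=\lceil kY_i\rceil$.

The observations then have density $b=\sum_{j=1}^k w_j\phi_j$, with $w_j=F((j-1)/k,\,j/k]$. Throughout, $M$ is fixed and $F_0$ has a density bounded away from zero and infinity.

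Petrone and Wasserman (2002) proved consistency of the posterior and left two related questions open. The first is how the posterior of $k$ behaves as $n\to\infty$. The second is which penalty, subtracted from the maximized log likelihood, approximates that posterior. Their simulations indicated that neither AIC nor BIC does.

Both questions require the leading constant of the log marginal likelihood. Put

$$c(\lambda)=\min\Big\{\frac12+\frac{2\lambda}3,\ 1+\frac{11\lambda}{24}\Big\},\qquad N=N(k,\lambda)=\frac12\sqrt{\lambda k\log k}.$$

For a strictly positive true density $f_0$ of smoothness $\beta$, in the sense of section 2, we show the following.

(i) For $\lambda<\beta$, the prior mass, given $k$, of the ball of radius $k^{-\lambda/2}$ around $f_0$ is $k^{-(c(\lambda)+o(1))N}$.

(ii) Define $\lambda$ by $n=k^{\lambda+1/2}$. If $\lambda$ has a limit in $(0,\beta)$, the correct penalty is $c(\lambda)N\log k$. It does not depend on $f_0$, $M$ or $F_0$. Under the conditions in (iii), it is also correct at the orders that the posterior selects.

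(iii) Suppose that $f_0$ satisfies the regularity conditions (R) and (R*) of section 5, and that $\log p(k)=o(\sqrt k\log^{3/2}k)$. Then $k/k_n\to1$ under the posterior, for an explicit $k_n$ of order $(n/\log n)^{2/(2\beta+1)}/\log n$. The number of distinct labels is asymptotic to $N(k_n,\beta)$, and their empirical distribution tends to the arcsine law.

The conditions in (iii) hold, for example, for every continuous positive spline that is not a polynomial.

The two branches of $c$ have a simple meaning. To come within $\epsilon=k^{-\lambda/2}$ of $f_0$, the mixing distribution needs $N$ well spread atoms. Given its predecessors, each atom has its mass determined to relative accuracy $\epsilon^{11/12}$, and its position to a fraction $\epsilon^{5/12}$ of the spacing. But there are only $k$ beta components. When $\lambda>12/5$, the freedom in position is smaller than the distance between components, and the atoms are pinned.

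Earlier results give bounds or orders of magnitude. Ghosal (2001) and Kruijer and van der Vaart (2008) obtained contraction rates for Bernstein priors, and Rousseau (2010) for general beta mixtures, from lower bounds on the prior mass. The last two papers already exploit the fact that roughly $\sqrt k$ components suffice. Ghosal, Lember and van der Vaart (2008) and Rousseau and Szabó (2017) locate a smoothing parameter within a set of values giving comparable rates. Exact penalties are known for singular models of fixed dimension (Watanabe, 2009; Drton and Plummer, 2017). For Dirichlet process mixtures, Hairault, Robert and Rousseau (2022) and Ascolani (2026) bound the marginal likelihood when the truth is a finite mixture, and Ascolani also obtains the logarithmic order of the number of clusters. We know of no earlier exact constants for a Dirichlet process mixture with shrinking bandwidth.

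Result (i) is stated in section 2 and proved in sections 3 and 4. Results (ii) and (iii) are in sections 5 and 6, and section 7 gives examples. Four lemmas on beta kernels are proved in the Appendix.

## 2 Prior mass of small neighborhoods

Let $\pi_k$ be the prior given $k$, let $\mathcal B_k$ be the set of Bernstein densities of order $k$, and let $d_H$ be the Hellinger distance. The sets $\mathcal B_k$ increase with $k$. For $\nu\in\mathbf R^k$ write $b_\nu=\sum\nu_j\phi_j$. We call the indices $j$ *sites*.

Put $x=(1-\cos\vartheta)/2$, and let $\|\cdot\|_p$ be the norm of $L^p([0,\pi],d\vartheta)$. Integrals over $[0,1]$ with no differential are with respect to $dx=\sqrt{x(1-x)}\,d\vartheta$. Let $S_rf$ be the partial sum of degree $r$ of the Chebyshev series of $f$, that is, of its cosine series in $\vartheta$. Set $\psi_r=f_0-S_rf_0$. Our smoothness assumption is:

**(S)** $f_0$ is continuous and strictly positive on $[0,1]$, and for some $0<\alpha\le\beta$,
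$$\|\psi_r\|_\infty\le r^{-\alpha+o(1)},\qquad \|\psi_r\|_2=O(r^{-\beta}).$$

By Jackson's theorem, every positive $\beta$-Hölder density satisfies (S) with $\alpha=\beta$.

**Theorem 1** *Assume (S). Let $0<\lambda<\beta$ and $\epsilon_k=k^{-\lambda/2+o(1)}$. Then, as $k\to\infty$,*
$$-\log\pi_k\Big(\int|b-f_0|\le\epsilon_k\Big)\sim c(\lambda)\,N(k,\lambda)\log k .$$
*The same holds for Hellinger balls.*

The rest of this section sets up the proof. We write $u\lessapprox v$ if $u\le k^{o(1)}v$, uniformly in the variables concerned. A quantity is *negligible* if it is $O(k^{-T})$ for every $T$. Inequalities are asserted for large $k$.

**The gamma process.** We write $F=\Gamma/|\Gamma|$. The jumps of $\Gamma$ form a Poisson process with intensity $MF_0(dy)\,w^{-1}e^{-w}dw$, and the total mass $|\Gamma|$ is independent of $F$. A jump at $y$ belongs to site $\lceil ky\rceil$. The site masses $\Gamma_j$ are independent gamma variables with shapes $a_j\asymp1/k$. Since $\int_0^\delta(e^{w/\delta}-1)\,dw/w\le2$, Chernoff's bound gives
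$$P(\text{the jumps smaller than }\delta\text{ sum to at least }t)\le e^{2M-t/\delta}.\tag{1}$$

**Blocks.** Fix a small $\eta>0$ and let $\ell=\sqrt k\log^3k$. Divide $[\eta k,(1-\eta)k]$ into *blocks* $J$ of a common length between $\ell\log k$ and $2\ell\log k$. Let $J^{t}$ be the $t\ell$-neighborhood of $J$, and let $W_J=\{x:(k+1)x\in J^3\}$, with center $x_J$. Each $x$ lies in at most two of the $W_J$.

Let $\varrho$ be the probability density on $\mathbf R$ proportional to $\{\sin(s/(m\sqrt k))/s\}^m$, with $m=2\lceil\log^2k\rceil$. For $I=J$ or $J^2$, put $\chi_I=1_I*\varrho$. This is an entire function whose Fourier transform is supported in $[-k^{-1/2},k^{-1/2}]$. From $|\sin z/z|\le e^{|\mathrm{Im}\,z|}\min(1,1/|z|)$ we get
$$|\chi_I(s)|\lessapprox e^{|\mathrm{Im}\,s|/\sqrt k},$$
with an extra factor $e^{-\log^2k}$ when $\mathrm{Re}\,s$ is at distance at least $\ell/2$ from $I$. At points of $I$ at distance at least $\ell/2$ from its ends, $1-\chi_I$ is negligible. On $J^1$ we have $\chi_J\ge\int_\ell^{2\ell}\varrho\ge e^{-\log^3k}$.

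In a block we use a coordinate $z=(s-s_0)/q$, with a unit $q\asymp\sqrt{k/\log k}$. Site $j$ has coordinate $z(j)$. Put
$$\sigma^2=kx_J(1-x_J),\qquad \tau=\frac{\sigma^2}{2q^2},\qquad q_J(\lambda)=\frac{2\pi\sigma}{\sqrt{\lambda\log k}}.$$
If $q=q_J(\lambda)$, then $e^{-4\pi^2\tau}=k^{-\lambda/2}$. Points with this spacing have asymptotic density $N/(\pi\sqrt{x(1-x)})$ in $x$. This is $N$ times the density of the arcsine law, which we denote by $\mathcal A$.

**Four lemmas.** The first is an approximation result of the type proved by Lorentz (1963). What matters here is the constant in the admissible degree.

**Lemma 1** *Assume (S), and let $k^{1/4}\le R\le\rho\sqrt{\alpha k\log k}$ with $\rho<1$ fixed. Write $S_Rf_0=b_{w^*}$. There is $a=a(\alpha,\rho)>0$ such that $|kw^*_j-f_0(x)|\le k^{-a}$ whenever $|x-j/k|\le k^{-1/3}$.*

The next two say that, within a block, mixing attenuates the frequency $\omega$ by $e^{-\tau\omega^2}$.

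**Lemma 2** *Let $g$ be entire with $|g(z)|\lessapprox\exp\min\{(\mathrm{Im}\,z)^2/4\tau,\ C|\mathrm{Im}\,z|\}$, and let $\sum|\nu_j|\le k^C$. For $I=J$ or $J^2$,*
$$\Big|\sum_j\chi_I(j)g(z(j))\nu_j\Big|\lessapprox\int_{W_J}|b_\nu|+\text{a negligible term}.$$

**Lemma 3** *Let $\nu$ be supported in $J^1$, with $\sum|\nu_j|\le1$ and $|\sum\nu_je^{-i\omega z(j)}|\le\delta e^{\tau\omega^2}$ for all real $\omega$, where $\delta\ge k^{-C}$. Then $|b_\nu|\lessapprox\delta\sqrt k$ on $W_J$, and $b_\nu$ is negligible elsewhere.*

The last is a local form of moment matching (Ghosal and van der Vaart, 2001).

**Lemma 4** *Let $0\le w_j\le C/k$ and $T>0$. There is $w'\ge0$ with the same total mass, with at most $C_T\sqrt{k\log k}$ nonzero entries, and with $\|b_w-b_{w'}\|_\infty\le k^{-T}$. Suppose that $w$ is supported in the union of $[0,2\eta k]$, $[(1-2\eta)k,k]$ and a proportion $o(1)$ of the sets $J^1$. Then $C_T\sqrt{\eta k\log k}$ entries suffice.*

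We also use the Szegő–Kolmogorov factorization (Rudin, 1987, Theorem 17.16). Write $\hat h(\xi)=\sum h_le^{-il\xi}$. If $H$ is positive, even, continuous and $2\pi$-periodic, there is a real square summable sequence $h$ with
$$h_l=0\ \ (l<0),\qquad|\hat h|=H\ \text{ a.e.},\qquad h_0=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log H\Big).\tag{2}$$
We call $h$ the *filter* of $H$.

## 3 The upper bound

Let $\delta_k=k^{-1/2}(\log k)^{-10}$.

**Proposition 1** *Assume (S). Let $0<\lambda\le\beta$, $\epsilon_k=k^{-\lambda/2+o(1)}$ and $U=\{\int|b-f_0|\le\epsilon_k\}$. Fix $\zeta,T>0$ and an interval $I\subset[0,1]$. Then*

*(i) $\pi_k(U)\le k^{-(c(\lambda)-o(1))N}$;*

*(ii) $\pi_k(U,\ F\text{ has more than }(1+\zeta)N\text{ atoms of mass}\ge k^{-T})\le k^{-(c(\lambda)+\zeta/2-o(1))N}$;*

*(iii) $\pi_k(U,\ F\text{ has fewer than }(\mathcal A(I)-\zeta)N\text{ atoms of mass}\ge\delta_k/2\text{ in }I)\le e^{-\sqrt k\log^3k}$.*

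**Proof.** Put $\epsilon=k^{-\lambda/2}$. The event $1\le|\Gamma|\le1+\epsilon$ is independent of $F$ and has probability at least a multiple of $\epsilon$. At the cost of a factor $C/\epsilon$, we may therefore work on its intersection with $U$. There $\int|b_\Gamma-f_0|\le\epsilon_k+\epsilon$. The proof has four steps.

*Step 1: there are no gaps.* In each block take $q=(1+\eta)^3q_J(\lambda)$, so that $e^{4\pi^2\tau}=\epsilon^{-(1+\eta)^{-6}}$. Let $d_1=(1+\eta)^{-1}$ and $d_2=(1+\eta)^{-2}$. Cut the part of $J$ at distance at least $\ell$ from its ends into consecutive intervals of length $q$, discarding any remainder. The concentric subintervals of length $d_1q$ are the *cells*.

Let $f^\flat=b_{w^\flat}$ be the partial sum of $f_0$ of degree $\lfloor k^{1/2-\eta/10}\rfloor$. Then $\int|f^\flat-f_0|\le C\epsilon^{1-\eta/5}$. There are of order $\sqrt k/\log^4k$ blocks. By Markov's inequality, all but a proportion $O(1/\log k)$ of them are *good*, meaning that
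$$\int_{W_J}|b_\Gamma-f_0|\le\frac{(\epsilon_k+\epsilon)\log^5k}{\sqrt k},\qquad\int_{W_J}|f^\flat-f_0|\le\frac{\epsilon^{1-\eta/5}\log^5k}{\sqrt k}.\tag{3}$$

Put the origin of $z$ at the center of a cell of a good block. We use a variant of a classical band-limited function (see Logan, 1983):
$$g(z)=(d_1^2-4z^2)\Big\{\frac{\cos(\pi z/d_2)}{d_2^2-4z^2}\Big\}^2 .$$
On the real line $g$ is bounded, is $O(z^{-2})$, and is nonpositive outside the cell. Its integral is positive, because $d_1>d_2$ and $\int_{\mathbf R}\cos^2(\pi z/d_2)/(d_2^2-4z^2)\,dz=0$. Moreover
$$|g(z)|\le Ce^{2\pi|\mathrm{Im}\,z|/d_2}\le C\epsilon^{-(1+\eta)^{-2}}e^{(\mathrm{Im}\,z)^2/4\tau}.$$
Lemma 2 and (3) give
$$\Big|\sum\chi_J(j)g(z(j))(\Gamma_j-w_j^\flat)\Big|\lessapprox k^{-1/2}\epsilon^{1-\eta/5-(1+\eta)^{-2}}.$$
The exponent of $\epsilon$ is positive, so the left side is $o(q/k)$. By Lemma 1,
$$\sum\chi_J(j)g(z(j))w^\flat_j=\frac qk\Big(f_0(x_J)\int_{\mathbf R}g+o(1)\Big).$$
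Hence every cell of a good block has $\Gamma$-mass at least $c_\eta q/k$, for some $c_\eta>0$.

*Step 2: the cells contain large jumps.* Call a block *defective* if, in one of its cells, the jumps smaller than $\delta_k$ sum to at least $c_\eta q/k$. By (1), this has probability at most $e^{-\log^9k}$, independently across blocks. So the probability that a proportion greater than $1/\log k$ of the blocks is defective is at most $e^{-c\sqrt k\log^4k}$.

Outside this event, all but a proportion $O(1/\log k)$ of the blocks are good and have a jump of size at least $\delta_k$ in every cell. At least $(\mathcal A(I)-C\sqrt\eta)N$ of these jumps lie in $I$. Taking $\eta$ small proves (iii).

*Step 3: rigidity.* Fix a family $\mathcal J$ of blocks and a measure $\Gamma^\circ$. A *skeleton* is a measure with exactly one atom, of mass at least $\delta_k$, at a site of each cell of $\mathcal J$. Call it *admissible* if its sum with $\Gamma^\circ$ has mass at most 2 and satisfies the first inequality in (3) for all $J\in\mathcal J$. The difference $\nu$ of two admissible skeletons satisfies $\int_{W_J}|b_\nu|\lessapprox\epsilon k^{-1/2}$.

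Consider two admissible skeletons and a cell of $J\in\mathcal J$. Number the cells of $J$ consecutively so that this one is number 0. Let the atoms have coordinates $z_l,z_l'$ and masses $w_l,w_l'$, and choose the origin so that $z_0'=0$. Then $|z_l-l|\le d_1$ and $|z_l'-l|\le d_1$. We claim that
$$z_l=z_l'\ (l<0)\quad\Longrightarrow\quad|z_0-z_0'|\lessapprox\epsilon^{5/12},\tag{4}$$
$$z_l=z_l'\ (\text{all }l),\ \ w_l=w_l'\ (l<0)\quad\Longrightarrow\quad|w_0-w_0'|\lessapprox\epsilon^{11/12}k^{-1/2}.\tag{5}$$

The block has $B=O(\log^5k)$ cells. Consider a product of factors $(z-z_l)/(z-l)$ over distinct $l$. At distance at least $1/2$ from the integers, its modulus is at most $\prod(1+|z-l|^{-1})\le CB^2$. If $l=0$ is omitted, its modulus at 0 is at least $\prod(1-d_1/|l|)\ge c_\eta B^{-2}$. The same holds with $z_l'$.

For a filter $h$, put
$$Q(z)=\frac1{2\pi}\int_{-\pi}^\pi\hat h(\xi)e^{-i\xi z}d\xi .$$
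Then $Q(0)=h_0$ and $Q(l)=0$ for $l=1,2,\dots$.

To prove (4), use the filter of $H(\xi)=e^{-\tau(\pi+|\xi|)^2}$, $|\xi|\le\pi$. It has $h_0=e^{-7\pi^2\tau/3}\ge\epsilon^{7/12}$, and
$$|Q(z)\sin\pi z|\le\max_{\pi\le t\le2\pi}e^{-\tau t^2+t|\mathrm{Im}\,z|}.$$
The function
$$g(z)=Q(z)\prod_{l>0}\frac{z-z_l'}{z-l}\ \cdot\ \sin(\pi z)\prod_{l}\frac{z-z_l}{z-l}$$
is entire. It satisfies the hypothesis of Lemma 2 at distance at least $1/2$ from the integers, and hence everywhere by the maximum principle. It vanishes at all $z_l$ and at all $z'_l$ with $l\ne0$, while $|z_0|\epsilon^{7/12}\lessapprox|g(0)|$. Atoms in other blocks make a negligible contribution. Lemma 2 therefore gives $\delta_k|z_0|\epsilon^{7/12}\lessapprox\epsilon k^{-1/2}$, which is (4).

For (5), use the filter of $e^{-\tau\xi^2}$, which has $h_0=e^{-\pi^2\tau/3}\ge\epsilon^{1/12}$. Apply the same argument to $g(z)=Q(z)\prod_{l>0}(z-z_l)/(z-l)$.

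*Step 4: counting.* By Step 2, we need only consider families $\mathcal J$ omitting a proportion $O(1/\log k)$ of the blocks. There are $e^{o(N)}$ such families. Each has $N'$ cells, with $(1-C\sqrt\eta)N\le N'\le N$.

The probability that some of the jumps of $\Gamma$ form a skeleton that is admissible relative to the remaining jumps is at most the expected number of such choices. Apply the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). It expresses this expectation as the mean, over an independent copy $\Gamma^\circ$ of $\Gamma$, of the measure of the set of admissible skeletons under the product of the intensities $a_jw^{-1}e^{-w}dw$.

Expose the sites from left to right. By (4), each has at most $1+k^{1/2+o(1)}\epsilon^{5/12}$ possible values given the preceding ones. Then expose the masses from left to right. By (5), each ranges over a set of $dw/w$-measure at most $k^{o(1)}\epsilon^{11/12}$. Whatever $\Gamma^\circ$ is, the measure is at most
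$$\big\{k^{-1+o(1)}(1+k^{1/2}\epsilon^{5/12})\,\epsilon^{11/12}\big\}^{N'}=k^{-(c(\lambda)-o(1))N'}.$$
Letting $\eta\to0$ proves (i).

In (ii), $\Gamma^\circ$ must in addition have at least $\zeta N$ jumps of size at least $k^{-T}$. Their number is Poisson with mean $O(\log k)$, so this has probability at most $k^{-(\zeta/2-o(1))N}$. $\diamond$

## 4 The lower bound

**Proposition 2** *Assume (S) and $\|\psi_r\|_1\le r^{-\gamma+o(1)}$. Suppose that $0<\lambda<\gamma$, or that $\lambda=\gamma<12/5$. Let $R=\lfloor\rho\sqrt{\alpha k\log k}\rfloor$ with $0<\rho<1$. For every $\zeta>0$ there is $\lambda'>\lambda$ such that, for large $k$,*
$$P\big(\|b_\Gamma-S_Rf_0\|_\infty\le k^{-\lambda'/2}\big)\ge k^{-(c(\lambda)+\zeta)N(k,\lambda)}.$$

We perturb an equally spaced configuration in each block. The positions are rounded to sites by noise shaping, a technique from signal quantization (Daubechies and DeVore, 2003). Güntürk and Li (2021) applied it to the coefficients of Bernstein polynomials.

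**Proof.** Let $w^*$ and $a$ be as in Lemma 1. Take $\eta<a/(\lambda+1)$ small, take $\mu\in(\lambda,\lambda+1)$ close to $\lambda$, and put $\epsilon=k^{-\mu/2}$. Set $D=1$ if $\lambda<\gamma$, and $D=k^{\lambda\eta^2/100}$ if $\lambda=\gamma$.

If $\mu-\lambda$ and $\delta>0$ are small enough, the partial sum $f^\flat$ of $f_0$ of degree $\lfloor k^{1/2-\delta}\rfloor$ satisfies $\int|S_Rf_0-f^\flat|\le D\epsilon$. So all but a proportion $o(1)$ of the blocks are *good*, which now means
$$\int_{W_J}|S_Rf_0-f^\flat|\le D\epsilon k^{-1/2}\log^5k.$$
Fix a good block. Take an integer origin $s_0\in J$ and $q=\lfloor q_J(\mu)\rfloor$. Sites then have coordinates in $q^{-1}\mathbf Z$, and $e^{-4\pi^2\tau}=\epsilon k^{o(1)}$. Put $m_J=qf_0(x_J)/k$.

*Step 1: the target.* Define
$$\Phi(\omega)=\sum_{j=1}^k\chi_{J^2}(j)\Big(\frac{w^*_j}{m_J}-\frac1q\Big)e^{-i\omega z(j)}.$$
We claim that
$$|\Phi(\omega)|\lessapprox k^{-a}\ \ (\text{all }\omega),\qquad|\Phi(\omega)|\lessapprox D\epsilon\,e^{\tau\omega^2}\ \ (\eta\le|\omega|\le2\pi).\tag{6}$$
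The first bound follows from Lemma 1.

For the second, Bernstein's inequality for derivatives shows that $f^\flat$ is within $\epsilon$ on $W_J$ of a Taylor polynomial $P$ of fixed degree. Write $P=b_{w^P}$. Then $w_j^P$ is a polynomial in $j$ of fixed degree, with coefficients $O(k^C)$. Since $q=o(\sqrt k)$, Poisson summation gives
$$\sum_{j\in\mathbf Z}\chi_{J^2}(j)\,j^re^{-i\omega z(j)}=0$$
for each fixed $r\ge0$ and $\eta\le|\omega|\le2\pi$. So we may replace $1/q$ in $\Phi$ by $w^P_j/m_J$, with negligible error. Now apply Lemma 2 to $\nu=w^*-w^P$ and $g(z)=e^{-i\omega z-\tau\omega^2}$.

*Step 2: two norms.* Define $2\pi$-periodic functions by setting, for $|\xi|\le\pi$,
$$H(\xi)=\exp\big[-\tau\{4\pi^2-(2\pi-\max(|\xi|,\eta))^2\}\big],\qquad H_*(\xi)=\exp[-\tau(4\pi^2-\xi^2)].$$
Let $\kappa=e^{-2\tau\eta^2}$. Then $\kappa D^2$ tends to zero at least as fast as a power of $k$, and $H_*\le H\le\kappa$. Also
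$$H(\xi)H(\xi')\le\kappa H(\xi+\xi'),\qquad H_*(\xi)H(\xi')\le\kappa H_*(\xi+\xi').$$
For the first inequality, note that $\varphi(t)=4\pi t-t^2$ increases on $[0,2\pi]$ and that $\varphi(t)+\varphi(t')=\varphi(t+t')+2tt'$. For the second, $\xi^2$ is $2\pi$-Lipschitz on the circle and $\varphi(t)\ge3\pi t$ on $[0,\pi]$.

For sequences on $\mathbf Z$ put $\|u\|=\operatorname{ess\,sup}|\hat u|/H$ and $\|u\|_*=\operatorname{ess\,sup}|\hat u|/H_*$. Termwise products correspond to convolutions of transforms, so
$$\|uv\|\le\kappa\|u\|\|v\|,\qquad\|uv\|_*\le\kappa\|u\|_*\|v\|,\qquad\sup_l|u_l|\le\kappa\|u\|.\tag{7}$$
We have $H_*(\omega)\lessapprox\epsilon e^{\tau\omega^2}$ for all $\omega$, and $H(\omega)\lessapprox\epsilon e^{\tau\omega^2}$ for $\pi\le|\omega|\le2\pi$. Finally $H(0)\ge k^{-a}$, so (6) gives $|\Phi|\lessapprox DH$ on $[-2\pi,2\pi]$.

*Step 3: matching the target.* Place masses $1+u_l$ at the points $l+v_l$ and subtract unit masses at the integers. The resulting measure has Fourier transform
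$$\Psi(\omega)=\hat u(\omega)+\sum_{r\ge1}\frac{(-i\omega)^r}{r!}\,[(1+u)v^r]^{\wedge}(\omega).$$
Define a real sequence $v^\circ$ by
$$\hat v^\circ(\omega)=\frac{\Phi(\omega-2\pi)-\Phi(\omega)}{2\pi i},\qquad0<\omega<2\pi.$$
It has $\|v^\circ\|\lessapprox D$. Let $v$ be any real sequence with $\|v-v^\circ\|\lessapprox1$.

The equation $\Psi=\Phi$ on $[-\pi,\pi]$ is linear in $u$. By (7), its operator differs from the identity by at most $e^{\pi\kappa\|v\|}-1=o(1)$ in norm. It therefore has a unique solution $u^v$, which is real and satisfies $\|u^v\|\lessapprox D$.

For $u=u^v$ and $|\omega|\le2\pi$, (7) and the bound on $\kappa D^2$ give $\Psi=\hat u-i\omega\hat v+O(H)$. Thus for $\pi<\omega<2\pi$, using $\Psi(\omega-2\pi)=\Phi(\omega-2\pi)$,
$$\Psi(\omega)-\Phi(\omega)=-2\pi i\{\hat v(\omega)-\hat v^\circ(\omega)\}+O(H(\omega)).$$
Negative $\omega$ follow by conjugation. By (7), replacing $u^v$ by $u$ changes $\Psi$ by at most $2\|u-u^v\|_*H_*$. Hence, whenever $\|u-u^v\|_*\lessapprox1$,
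$$|\Psi(\omega)-\Phi(\omega)|\lessapprox\epsilon e^{\tau\omega^2}\quad\text{for a.e. }|\omega|\le2\pi.\tag{8}$$
Both $\sup|u_l|$ and $\sup|v_l|$ tend to zero.

*Step 4: cutting off.* Write $\chi$ for $\chi_J$ as a function of $z$. Let $\mathcal L$ be the set of integers $l$ such that $[l-1,l+1]$ corresponds to a subset of $J^1$. Suppose that $v_l\in q^{-1}\mathbf Z$ for $l\in\mathcal L$. Let $w^J$ put mass $m_J\chi(l+v_l)(1+u_l)$ at the site with coordinate $l+v_l$, for each $l\in\mathcal L$. Let $\nu$ be $w^J-\chi_Jw^*$, restricted to $J^1$.

With $G(z)=\chi(z)e^{-i\omega z}$, the transform of $\nu/m_J$ at $\omega$ is, up to a negligible term,
$$\frac1{2\pi}\int\hat\chi(t)(\Psi-\Phi)(\omega-t)\,dt+\Big\{\sum_{l\in\mathbf Z}G(l)-\frac1q\sum_{j\in\mathbf Z}G(j/q)\Big\}.$$
Here $|\hat\chi|\lessapprox1$, and $\hat\chi$ is supported in $|t|\le q/\sqrt k=o(1)$.

For $|\omega|<2\pi-q/\sqrt k$, the term in braces vanishes by Poisson summation, and the integral is $\lessapprox\epsilon e^{\tau\omega^2}$ by (8). For the other $\omega$, we use $\sum|\nu_j|/m_J\lessapprox1\lessapprox\epsilon e^{\tau\omega^2}$. Lemma 3 now gives
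$$|b_{w^J}-b_{\chi_Jw^*}|\lessapprox\epsilon\ \text{ on }W_J,\quad\text{and the difference is negligible elsewhere.}\tag{9}$$

*Step 5: the probability.* Let $h$ and $h^*$ be the filters of $H$ and $H_*$. By (2),
$$h_0\ge\kappa\,\epsilon^{5/12}k^{o(1)},\qquad h^*_0=\epsilon^{11/12}k^{o(1)}.$$

If $\lambda\ge12/5$, then $D=1$ and we take $v=0$.

If $\lambda<12/5$, choose $\eta$ and $\mu-\lambda$ so small that $qh_0\ge1$. Take $v=v^\circ+h*e$, where $e$ is supported on $\mathcal L$ and $|e_l|\le1$. Then $\|v-v^\circ\|\le|\mathcal L|\lessapprox1$. Given the earlier entries of $e$, the value $v_l$ ranges over an interval of length $2h_0$. We can therefore obtain at least $(qh_0)^{|\mathcal L|}$ different vectors $(v_l)_{l\in\mathcal L}$ with entries in $q^{-1}\mathbf Z$.

In both cases take $u=u^v+h^**e^*$, with $e^*\in[0,1]^{\mathcal L}$. The map $e^*\mapsto(u_l)_{l\in\mathcal L}$ is triangular, so its image has volume $(h_0^*)^{|\mathcal L|}$.

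Split $\Gamma_j=\Gamma^0_j+\sum_J\Gamma^J_j$ into independent gamma variables. The sum is over the good $J$ with $j\in J^1$, and each $\Gamma_j^J$ has shape $a_j/3$. Then $\Gamma^0_j$ has shape at least $a_j/3$.

For each position vector, require $\Gamma^J$ to agree at the selected sites with one of the vectors $w^J$, and to have total mass at most $e^{-\log^4k}$ elsewhere. The selected masses exceed $e^{-2\log^3k}$, so these events are disjoint. At such masses $w$, the gamma density is at least $c/(kw)$. The requirement on the other sites has probability bounded below. Hence the union of these events has probability at least
$$c\,(ch_0^*/k)^{|\mathcal L|}\times(\text{number of position vectors})\ \ge\ \big\{\kappa\,k^{-c(\mu)-o(1)}\big\}^{|\mathcal L|}.$$
Here $\kappa=k^{-O(\eta^2)}$, and the numbers $|\mathcal L|$ sum to at most $(1+o(1))N(k,\mu)$.

It remains to approximate the nonnegative vector $(1-\sum_{J\text{ good}}\chi_J)w^*$. Up to a negligible term, it has the support required in the second part of Lemma 4. Take $T=\lambda+1$ in that lemma. The vector $\Gamma^0$ is within $k^{-T-1}$ in $\ell^1$ of the resulting $w'$ with probability at least $k^{-C\sqrt\eta N}$, since each nonzero entry, and all the zero entries together, cost a fixed power of $k$.

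On the intersection of all these independent events, (9) gives $\|b_\Gamma-S_Rf_0\|_\infty\lessapprox\epsilon$. Choose $\eta$ and then $\mu-\lambda$ small in terms of $\zeta$, and take $\lambda'\in(\lambda,\mu)$. $\diamond$

**Proof of Theorem 1.** The function $\psi_R$ is orthogonal in $L^2(d\vartheta)$ to polynomials of degree $R$, and these approximate $dx/d\vartheta$. So $\int\psi_R=o(R^{-\beta})$. On the event of Proposition 2, dividing $b_\Gamma$ by its integral gives
$$b=f_0-\psi_R+O(k^{-\lambda'/2})+o(R^{-\beta})\quad\text{uniformly on }[0,1].\tag{10}$$
Take $\gamma=\beta>\lambda$. Then both $\int|b-f_0|$ and $d_H(b,f_0)$ are $o(\epsilon_k)$ on this event, which gives the lower bound. The upper bound is Proposition 1(i), together with $\int|b-f_0|\le2d_H(b,f_0)$. $\diamond$

**Remark.** For any fixed $\lambda'$, applying the first part of Lemma 4 to all of $w^*$ shows that (10) has prior probability at least $\exp(-C\sqrt k\log^{3/2}k)$.

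## 5 The marginal likelihood

From now on the data are i.i.d. from $f_0$. Put
$$L(b)=\prod_{i=1}^n\frac{b(X_i)}{f_0(X_i)},\qquad m_k=\int L\,d\pi_k,\qquad\hat L_k=\max_{b\in\mathcal B_k}L(b).$$
The ratio $m_k/\hat L_k$ does not involve $f_0$. For $2\le k<n^2$, define the penalty
$$\Lambda_n(k)=c(\lambda_{n,k})\,N(k,\lambda_{n,k})\log k,\qquad\lambda_{n,k}=\frac{\log n}{\log k}-\frac12 .$$

The posterior selects orders at which the approximation error is comparable to this penalty. To treat them, we need the error to have a definite size.

**(R)** Condition (S) holds with $\beta\le\alpha+1/2$, and for some $A>0$,
$$\int\psi_r^2/f_0\sim Ar^{-2\beta},\qquad\|\psi_r\|_1\le r^{\alpha-2\beta+o(1)}.$$

**(R\*)** Either $\alpha<\beta$ or $\beta<12/5$.

Informally, (R) says that $\psi_r$ has height $r^{-\alpha}$ on a set of measure $r^{-2(\beta-\alpha)}$. Thus $\alpha<\beta$ means that the roughness is spatially concentrated. Under (R), define
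$$\Delta_n(k)=\frac{An}{2(\alpha k\log k)^\beta},$$
$$N_n=\frac{\sqrt\beta}2\Big\{\frac{(2\beta+1)\sqrt\beta\,A}{\alpha^\beta c(\beta)}\cdot\frac n{\log n}\Big\}^{1/(2\beta+1)},\qquad k_n=\frac{2(2\beta+1)N_n^2}{\beta\log n}.$$
Orders are rounded to integers where necessary. Direct calculation gives $\lambda_{n,k_n}\to\beta$ and $N(k_n,\beta)\sim N_n$. With $\Lambda_n=\Lambda_n(k_n)$, it also gives, for fixed $t>0$,
$$\Lambda_n(tk_n)\sim\sqrt t\,\Lambda_n,\qquad\Delta_n(tk_n)\sim\frac{t^{-\beta}}{2\beta}\Lambda_n.\tag{11}$$

**Theorem 2** *Let $k=k(n)$ satisfy $\lambda_{n,k}\to\lambda\in(0,\infty)$. Suppose that either*

*(a) (S) holds and $\lambda<\beta$, or*

*(b) (R) and (R\*) hold and $\liminf k/k_n>0$.*

*Then*
$$\log m_k=\log\hat L_k-(1+o_P(1))\Lambda_n(k).$$
*Moreover $\log\hat L_k=-\Delta_n(k)+o_P(\Lambda_n(k))$, where $\Delta_n(k)$ is read as zero in case (a).*

The correct penalty per parameter is thus $\Lambda_n(k)/(k-1)$, which tends to zero. The AIC and BIC penalties are both too large by a factor $k^{1/2+o(1)}$.

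We use the following result of Wong and Shen (1995). Let $H_{[\,]}$ be the Hellinger bracketing entropy of a class of densities. There are universal positive constants $c_1,\dots,c_4$ such that, if
$$\int_{e^2/2^8}^{\sqrt2e}H_{[\,]}^{1/2}(u/c_3)\,du\le c_4\sqrt ne^2,$$
then, with probability at least $1-4\exp(-c_2ne^2)$, every member $b$ with $d_H(b,f_0)>e$ has $L(b)\le\exp(-c_1ne^2)$.

We also need a bound in the complex plane. If $x=\{1-\cos(\vartheta+iv)\}/2$, then $|x|=(\cosh v-\cos\vartheta)/2$ and $|x|+|1-x|=\cosh v$. Taking absolute values term by term, for $b\in\mathcal B_k$,
$$|b(x)|\le e^{kv^2/2}\,b(\tilde x),\qquad\tilde x=\frac12\Big(1-\frac{\cos\vartheta}{\cosh v}\Big).\tag{12}$$

Put $e_k^2=\sqrt k(\log n)^2/n$ and $U_k=\{b\in\mathcal B_k:d_H(b,f_0)\le e_k\}$.

**Lemma 5** *Let $k\le n^2$ and $D=\lceil C\sqrt{k\log n}\rceil$, with $C$ large. Then $\|b-S_Db\|_\infty\le n^{-10}$ on $\mathcal B_k$. For large $n$, with probability at least $1-4\exp(-c_2ne_k^2)$, we have $L\le\exp(-c_1ne_k^2)$ on $\mathcal B_k\setminus U_k$.*

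**Proof.** Use (12) with $v=r/k$, and the bound $b\le k$. The $r$th cosine coefficient of $b$ is then at most $2ke^{-r^2/2k}$ in modulus, which gives the first claim. Discretizing the first $D+1$ coefficients gives $H_{[\,]}(n^{-4})=O(D\log n)=o(ne_k^2)$, so the result of Wong and Shen applies. $\diamond$

The next lemma shows that no density in the model improves appreciably on the partial sum of degree $\sqrt{\alpha k\log k}$. It is used to tilt the likelihood, as in the theory of misspecified models (Kleijn and van der Vaart, 2006).

**Lemma 6** *Assume (R), and let $K\asymp k_n$ and $\eta>0$ be small. There are functions $g=g_n$ with $\|g\|_\infty\to0$ such that*
$$n\int f_0g^2=O(\Lambda_n),\qquad\sup_{b\in U_K}n\Big|\int bg\Big|=o(\Lambda_n),$$
*and $\sum_i\log(1+g(X_i))\ge(1-C\eta)\Delta_n(K)$ with probability tending to one.*

**Proof.** Choose a polynomial $P_1$ such that $\sqrt{x(1-x)}P_1$ is bounded independently of $\eta$ and is within $\eta$ of $1/f_0$ on $[\eta^2,1-\eta^2]$. Let $P=x(1-x)P_1$ have degree $d$. By the pigeonhole principle there is an integer $R$ with
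$$1+\eta\le R/\sqrt{\alpha K\log K}\le1+2\eta,\qquad\|\psi_{R-d}-\psi_R\|_2=o(R^{-\beta}).$$
Put $g=\sqrt{x(1-x)}P_1\psi_R$. By orthogonality, $\int f_0g=\int P\psi_{R-d}\psi_R\,d\vartheta$. Since $dx\le\eta\,d\vartheta$ outside $[\eta^2,1-\eta^2]$, condition (R) shows that both $\int f_0g$ and $\int f_0g^2$ equal $(A+O(\eta))R^{-2\beta}$. The first and last claims follow, using $\log(1+g)=g-(1+o(1))g^2/2$ and Chebyshev's inequality.

For the remaining claim, write $\int bg=\int bP\,\psi_R\,d\vartheta$. Only frequencies $r$ of $bP$ with $|r|>R$ contribute. Let $v=R/K$. The part of $bP$ with $r>R$ is the convolution of $(bP)(\vartheta-iv)$ with $\sum_{r>R}e^{-rv+ir\vartheta}$. This kernel has $L^1$ norm $O(e^{-Rv}\log K)$. Let $C_0=4\max f_0$. By (12),
$$\Big|\int bg\Big|\lessapprox e^{-R^2/2K}\big(\|\psi_R\|_1+V\|\psi_R\|_\infty\big),\qquad V=\int_0^\pi(b(\tilde x)-C_0)_+\,\tilde x(1-\tilde x)\,d\vartheta .$$

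We have $\tilde x(1-\tilde x)\le\sin^2\vartheta+v^2$. The range $\sin\vartheta\ge v$ contributes to $V$ at most $C\int(b-C_0)_+\le4Ce_K^2$. The other range contributes $O(Kv^3)$. Hence $V\lessapprox R^{-2\beta}+R^{-1}$.

Since $2\beta\le2\alpha+1$, the parenthesis in the last display is $\lessapprox R^{\alpha-2\beta}$. Finally $e^{-R^2/2K}\lessapprox R^{-\alpha-2\alpha\eta}$. So $\int bg=o(R^{-2\beta})$, as required. $\diamond$

The expectation of $L(b)\prod(1+g(X_i))$ is $(1+\int bg)^n$. Markov's inequality therefore gives the following. For any nonrandom finite measure $\Pi$ on $U_K$, with probability tending to one,
$$\int L\,d\Pi\le\Pi(U_K)\exp\{-(1-C\eta)\Delta_n(K)\}.\tag{13}$$

**Proof of Theorem 2.** Write $\Lambda=\Lambda_n(k)\asymp\sqrt k\log^{3/2}n$ and $\Delta=\Delta_n(k)=O(\Lambda)$.

*Lower bounds.* Proposition 2 applies, with $\gamma=\beta$ in case (a) and $\gamma=2\beta-\alpha$ in case (b). So the set $U^\circ$ of densities satisfying (10) has prior mass at least $e^{-(1+C\zeta)\Lambda}$.

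On $U^\circ$ we have $b\to f_0$ uniformly. Also $nk^{-\lambda'}=o(\Lambda)$, and $nR^{-2\beta}=o(\Lambda)$ in case (a). Hence
$$n\int f_0\log\frac{f_0}b=\Big(\frac12+o(1)\Big)n\int\frac{(b-f_0)^2}{f_0}\le\rho^{-2\beta}\Delta+o(\Lambda),$$
and the variance of $\log L(b)$ is $O(\Lambda)$. By Chebyshev's inequality, the $\pi_k$-average of $\log L$ over $U^\circ$ is at least $-\rho^{-2\beta}\Delta-o_P(\Lambda)$. Apply Jensen's inequality, and let $\rho\to1$ and $\zeta\to0$. This gives
$$\log\hat L_k\ge-\Delta-o_P(\Lambda),\qquad\log m_k\ge-\Delta-\Lambda-o_P(\Lambda).$$

*Upper bound for $m_k$.* Since $\Lambda=o(ne_k^2)$, Lemma 5 lets us restrict both the integral and the maximum to $U_k$. Passing to subsequences, either $\Delta=o(\Lambda)$ or $k\asymp k_n$. In the first case put $g=0$. In the second take $g$ from Lemma 6, with $K=k$.

Since $e_k=k^{-\lambda/2+o(1)}$, Proposition 1(i) gives $\pi_k(U_k)\le e^{-\Lambda+o(\Lambda)}$. Markov's inequality in the first case, and (13) in the second, give
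$$\log m_k\le-\Lambda-(1-C\eta)\Delta+o_P(\Lambda).$$

*Upper bound for $\hat L_k$.* With $D$ as in Lemma 5, consider the functions
$$G_b=\frac12+\frac{(1+g)S_Db}{2f_0},\qquad b\in U_k .$$
They form a compact convex set $\mathcal G$ of dimension at most $D+1$. Uniformly on $\mathcal G$,
$$G\ge\tfrac13,\qquad\int f_0G=1+o(\Lambda/n),\qquad\int f_0(\sqrt G-1)^2=O(e_k^2).$$
Hence $\int f_0\log G$ and $\int f_0\log^2G$ are $O(e_k^2)$.

Let $l(G)=\sum_i\log G(X_i)$, and let $Q$ be the uniform distribution on $\mathcal G$. The inequalities of Markov and Chebyshev give
$$\log\int e^{l}dQ\le o_P(\Lambda),\qquad\int l\,dQ=O_P(ne_k^2).$$
Fix $G^*\in\mathcal G$ and put $t=1/\log n$. The set $(1-t)G^*+t\mathcal G$ has $Q$-measure at least $t^{D+1}$. By concavity of $l$ and Jensen's inequality,
$$\log\int e^ldQ\ge(D+1)\log t+(1-t)\,l(G^*)+t\int l\,dQ .$$
Both $D\log\log n$ and $tne_k^2$ are $o(\Lambda)$, so $\max_{\mathcal G}l\le o_P(\Lambda)$. Finally, concavity of the logarithm gives
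$$2\,l(G_b)\ge\log L(b)+\sum_i\log(1+g(X_i))-o(1).$$
Thus $\log\hat L_k\le-(1-C\eta)\Delta+o_P(\Lambda)$. Letting $\eta\to0$ completes the proof. $\diamond$

## 6 Asymptotic behavior of the posterior of $k$

Let $\mathcal C_n$ be the set of distinct values among $Y_1,\dots,Y_n$, that is, the set of cluster locations. Convergence *under the posterior* means that the posterior probability of any fixed deviation tends to zero in probability.

**Theorem 3** *Assume (R) and (R\*), and let $p(k)>0$ with $\log p(k)=o(\sqrt k\log^{3/2}k)$. Then, under the posterior,*
$$\frac k{k_n}\to1,\qquad\frac{\#\mathcal C_n}{N_n}\to1,\qquad\frac{\#(\mathcal C_n\cap[0,y])}{\#\mathcal C_n}\to\frac2\pi\arcsin\sqrt y\quad(0\le y\le1).$$
*Without (R\*), there is a constant $C$ such that the posterior probability of $k_n/C\le k\le Ck_n$ tends to one in probability.*

**Proof.** Inequalities involving the data hold with probability tending to one. Let $Z=\sum p(k)m_k$. Theorem 2, applied at $k_n$, gives
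$$\log Z\ge-\Big(1+\frac1{2\beta}+o_P(1)\Big)\Lambda_n.\tag{14}$$
Without (R\*), the Remark in section 4 and the same lower bound argument give $\log Z\ge-C\Lambda_n$. In either case fix $T_0$ such that $Z\ge e^{-(T_0-1)\Lambda_n}$.

The likelihood ratio given $(k,F,Y_1,\dots,Y_n)$ has expectation one. So, by Markov's inequality, an event with prior probability $O(e^{-T_0\Lambda_n})$ has posterior probability tending to zero. We consider four ranges of $k$.

*Very large orders.* Fix $\delta>0$ with $1-\delta>1/(2\beta+1)$. Let $k>n^{2-\delta}$ and $r=\lceil n^{1-\delta}\rceil$. The first $r$ stick-breaking atoms of $F$ carry mass at least $0.9$, except with prior probability at most $C^r/r!\le e^{-T_0\Lambda_n}$.

Each $\phi_j$ has variance at most $1/(4k)$. Outside the exceptional event, $b$ therefore gives mass at least $0.8$ to a union of at most $3r$ intervals of a fixed grid of mesh $2n^{-1+\delta/2}$. There are $e^{o(n)}$ such unions, each of $f_0$-probability $o(1)$.

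Let $\Omega$ be the event that none of these unions contains half of the sample. By Hoeffding's inequality, $\Omega$ has probability tending to one under $f_0$, and probability at most $e^{-cn}$ under each such $b$. So $E[L(b)1_\Omega]\le e^{-cn}$. Since $\Lambda_n=o(n)$, this range has vanishing posterior probability.

*Large orders.* Let $Ck_n\le k\le n^{2-\delta}$. Proposition 1(i), applied along subsequences on which $\lambda_{n,k}$ converges, gives $\pi_k(U_k)\le\exp(-c\sqrt k\log^{3/2}n)$ uniformly in this range. For large $C$ this is at most $e^{-T_0\Lambda_n}$. Lemma 5 and a union bound over $k$ dispose of the sets $\mathcal B_k\setminus U_k$.

*Small orders.* Let $K=k_n/C$. All densities of order at most $K$ lie in $\mathcal B_K$. By Lemma 5, (13) and (11), their total contribution to $Z$ is at most $e^{-T_0\Lambda_n}$ when $C$ is large.

These three ranges prove the last assertion of the theorem. From now on assume (R\*).

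*Intermediate orders.* Let $tk_n\le k\le t'k_n$. Apply Lemma 5 and (13) with $K=t'k_n$, and bound the prior mass by Proposition 1(i). By (11), the contribution to $Z$ is at most
$$\exp\Big\{-\Big(\sqrt t+\frac{t'^{-\beta}}{2\beta}-o_P(1)\Big)\Lambda_n\Big\}.\tag{15}$$
The function $\sqrt t+t^{-\beta}/(2\beta)$ has its unique minimum at $t=1$. Cover $[1/C,C]$, less a neighborhood of 1, by finitely many short intervals $[t,t']$. Comparison with (14) gives $k/k_n\to1$.

*Clusters.* Fix $\zeta>0$. We may restrict attention to $tk_n\le k\le t'k_n$ and $b\in U_K$, with $t<1<t'$ as close to 1 as we wish. Write $N=N(k,\beta)$.

Using Proposition 1(ii) in place of 1(i) adds $\zeta\sqrt t/(2c(\beta))$ to the constant in (15). So, for every $T$, the posterior probability that $F$ has more than $(1+\zeta)N$ atoms of mass at least $k^{-T}$ tends to zero.

Next condition on $1\le|\Gamma|\le2$ and use (1). The atoms of $F$ smaller than $k^{-T}$ have total mass at most $2nk^{-T}$, except with prior probability $O(e^{-n})$. When this holds, the prior probability that at least $\zeta N$ labels fall on them is at most $(2n^2k^{-T})^{\zeta N}$. This is below $e^{-T_0\Lambda_n}$ for large $T$. Hence $\#\mathcal C_n\le(1+2\zeta)N$ under the posterior.

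In the other direction, $F$ has at most $2/\delta_k$ atoms of mass at least $\delta_k/2$. The prior probability that at least $\zeta N$ of them receive no label is at most
$$2^{2/\delta_k}\exp(-n\zeta N\delta_k/2)=\exp(-n^{1-o(1)}).$$
Together with Proposition 1(iii), this gives $\#(\mathcal C_n\cap I)\ge(\mathcal A(I)-2\zeta)N$ under the posterior. Take $I=[0,y]$ and $I=(y,1]$, and let $\zeta\to0$. $\diamond$

## 7 Examples

**Example 1.** Let $\alpha\ge1$ be an integer. Suppose that $f_0$ is positive, of class $C^{\alpha-1}$ and piecewise $C^{\alpha+2}$. Suppose that its $\alpha$th derivative has nonzero jumps $J_i$ at a finite, nonempty set of interior points $x_i$, with angles $\vartheta_i$. Integration by parts gives
$$\psi_r=\sum_i\frac{J_i\{x_i(1-x_i)\}^{\alpha/2}}\pi\sum_{t>r}\frac{\cos\{t(\vartheta-\vartheta_i)-(\alpha+1)\pi/2\}}{t^{\alpha+1}}+O(r^{-\alpha-1}).$$
By summation by parts, the $i$th term is $O(r^{-\alpha}/(1+r|\vartheta-\vartheta_i|))$. With Parseval's identity, this shows that (R) and (R\*) hold with
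$$\beta=\alpha+\frac12,\qquad A=\frac1{2\pi\beta}\sum_i\frac{J_i^2\{x_i(1-x_i)\}^\beta}{f_0(x_i)}.$$
A density with a corner has $\beta=3/2$, which is below the transition. A quadratic spline has $\beta=5/2$, which is in the pinned phase. For $f_0(x)=3/4+|x-1/2|$ we have $A=2/(9\pi)$, and
$$k_n\approx0.96\,n^{1/2}(\log n)^{-3/2},\qquad N_n\approx0.42\,(n/\log n)^{1/4}.$$

**Example 2.** Let $f_0=\text{const}+s\sum_{r\ge1}\pm r^{-\beta-1/2}\cos r\vartheta$, with independent fair signs and $s>0$ small enough for positivity. Almost surely $\|\psi_r\|_\infty\le r^{-\beta+o(1)}$, by the Salem–Zygmund inequality on dyadic ranges. By Hoeffding's inequality, each nonconstant Fourier coefficient of $r^{2\beta}\psi_r^2$ tends to zero almost surely, so this function converges weakly to $s^2/(4\beta)$. Thus (R) holds with
$$\alpha=\beta,\qquad A=\frac{s^2}{4\beta}\int\frac1{f_0}.$$
Condition (R\*) holds when $\beta<12/5$.

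## 8 Final remarks

Under the assumptions of Theorem 3, the posterior order, the number of clusters and the distribution of the clusters do not depend, to first order, on $M$, $F_0$ or $p$. The limiting distribution of the cluster locations does not depend on $f_0$ either. The clusters behave like the nodes of a quadrature rule, and should not be read as subpopulations.

The excess of the AIC and BIC penalties points in the direction seen by Petrone and Wasserman (2002). Our results are first-order limits, however, and we make no claim about their accuracy at moderate sample sizes.

When $\alpha=\beta\ge12/5$, we have determined the posterior order only up to constant factors. In that case the pinned configuration cannot reproduce the high frequencies of $f_0$, which are present everywhere, so our construction does not attain the upper bound. Densities that vanish somewhere are not covered, and Theorem 3 excludes priors on $k$ with exponential tails.

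## APPENDIX

**Proof of Lemma 1.** Let $m=k-1$, and let $P=\sum_{j=0}^mu_j\binom mjx^j(1-x)^{m-j}$ have degree $r\le k^{2/3}$. Then $P=b_w$ with $kw_{j+1}=u_j$. We first show that, for every $\zeta>0$,
$$\max_j|u_j|\le C_\zeta\|P\|_\infty\,e^{(1+\zeta)r^2/2k}.\tag{16}$$
This is clear for $j=0$ and $j=m$. Otherwise put $y=j/m$ and $E=1-y+ye^{i\omega}$. Then
$$u_j\Pr\{\mathrm{Bin}(m,y)=j\}=\frac1{2\pi}\int_{-\pi}^\pi P(ye^{i\omega}/E)\,E^me^{-ij\omega}d\omega .$$
Here $|E|^2=1-t^2$, where $t=2\sqrt{y(1-y)}\,|\sin(\omega/2)|$. The point $x=ye^{i\omega}/E$ has $|x|+|1-x|=1/|E|$. Writing it as $\{1-\cos(\vartheta+iv)\}/2$, we get $\tanh|v|=t$.

Since $|P(x)|\le e^{r|v|}\|P\|_\infty$, the modulus of the integrand is at most $\|P\|_\infty$ times
$$(1+t)^r(1-t^2)^{(m-r)/2}\le e^{rt-(m-r)t^2/2}\le e^{(1+\zeta)r^2/2k-c_\zeta kt^2}.$$
The integral of $e^{-c_\zeta kt^2}$ over $\omega$ is $O(\{ky(1-y)\}^{-1/2})$, and the binomial probability is at least a multiple of $\{ky(1-y)\}^{-1/2}$. This proves (16).

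Now split $S_Rf_0$ at the degrees $r_0=\lceil k^{1/8}\rceil$ and $\min(R,\lfloor\sqrt k\rfloor)$. Choose $\zeta$ with $(1+\zeta)\rho^2<1$. By (16), the highest part has coefficients $\lessapprox k^{-\alpha\{1-(1+\zeta)\rho^2\}/2}$, and the middle part has coefficients $\lessapprox k^{-\alpha/8}$.

For $P=S_{r_0}f_0$, Markov's polynomial inequality gives $\|P'\|_\infty=O(k^{1/4})$. The coefficients of $P'$ are $m(u_{j+1}-u_j)$, so (16) gives $u_{j+1}-u_j=O(k^{-3/4})$. Since $P(x)$ is the mean of $u_j$ under $\mathrm{Bin}(m,x)$, we have $u_j-P(x)=O(k^{-1/12})$ when $x-j/k=O(k^{-1/3})$. Finally $\|P-f_0\|_\infty\lessapprox k^{-\alpha/8}$. $\diamond$

**Proof of Lemma 2.** Put $k'=k+1$ and $G(s)=\chi_I(s)g(z(s))$, and let $B$ be the beta function. Define
$$\Theta(x)=\frac1{2\pi i}\int_{\mathrm{Re}\,s=u}G(s)B(s,k'-s)\,x^{-s}(1-x)^{s-k'}ds,\qquad0<u<k'.$$
The integrand decays exponentially on vertical lines, so $\Theta$ does not depend on $u$. Mellin inversion in the variable $x/(1-x)$ gives $\int\Theta\phi_j=G(j)$. The sum to be bounded is therefore $\int\Theta b_\nu$.

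Take $u$ to be the point of $[1/2,k'-1/2]$ nearest to $k'x$. By Stirling's formula,
$$B(u,k'-u)\,x^{-u}(1-x)^{u-k'}\le C\{kx(1-x)\}^{-1/2}.$$
Euler's gamma function satisfies
$$\Big|\frac{\Gamma(u)}{\Gamma(u+it)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{t^2}{(u+l)^2}\Big).\tag{17}$$
Comparing the logarithm of this product with an integral, we obtain
$$|\Theta(x)|\le\frac C{\sqrt{kx(1-x)}}\int_{\mathbf R}|G(u+it)|e^{-V(t)}dt,\qquad V(t)=\int_0^{|t|}\Big(\arctan\frac yu+\arctan\frac y{k'-u}\Big)dy .$$

Let $t_0=\sqrt k(\log k)^{3/4}$. For $|t|\ge t_0$ we have $V(t)\ge c|t|t_0/k$, while $|G|\lessapprox\exp(C|t|\sqrt{\log k/k})$. So this part of the integral is negligible.

For $|t|\le t_0$ and $x\notin W_J$, the factor $e^{-\log^2k}$ in the bound on $\chi_I$ makes the integral negligible. For $|t|\le t_0$ and $x\in W_J$, we have $V(t)=t^2/2\sigma^2+o(1)$ and $|G|\lessapprox e^{t^2/2\sigma^2}$. Hence $|\Theta|\lessapprox1$ on $W_J$.

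Since $|b_\nu|\le k^{C+1}$ and $\{x(1-x)\}^{-1/2}$ is integrable, the lemma follows. $\diamond$

**Proof of Lemma 3.** We have $\phi_j(x)=k\Pr\{\mathrm{Bin}(k-1,x)=j-1\}$. Outside $W_J$, the claim follows from Hoeffding's inequality. On $W_J$, Fourier inversion gives
$$|b_\nu(x)|\le\frac k{2\pi}\int_{-\pi}^\pi\Big|\sum_j\nu_je^{-ijt}\Big|\exp\{-2(k-1)x(1-x)\sin^2(t/2)\}\,dt .$$
For $|t|\le k^{-1/2}\log k$, the first factor is at most $\delta e^{\sigma^2t^2/2}$ and the second is $e^{-\sigma^2t^2/2+o(1)}$. For the remaining $t$, the first factor is at most 1 and the second is negligible. $\diamond$

**Proof of Lemma 4.** Let $j^*=\min(j,k+1-j)$. Leave the sites with $j^*\le100\log k$ unchanged. Group the other sites into intervals, each contained in $[j-r,j+r]$ for one of its sites $j$, where $r=\sqrt{j^*\log k}$. This takes $O(\sqrt{k/\log k})$ intervals in general, and $O(\sqrt{\eta k/\log k})$ to cover the restricted support.

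Let $\phi_s(x)$ be the beta density with parameters $(s,k+1-s)$, continued analytically in $s$. On the disc $|s-j|\le2r$, (17) gives
$$|\phi_s(x)|\le\phi_{\mathrm{Re}\,s}(x)\,e^{Cr^2/j^*}\le k^{C},$$
uniformly in $x$. Its Taylor polynomial in $s$ of degree $d=\lceil C_T\log k\rceil$ therefore has error at most $k^{-T-1}$ on the interval.

By Carathéodory's theorem, the restriction of $w$ to the interval can be replaced by a nonnegative vector on at most $d+1$ of its sites, with the same moments of orders $0,\dots,d$. Doing so in every interval changes $b_w$ by at most $2k^{-T-1}\sum w_j\le k^{-T}$. $\diamond$

## References

[1] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[2] Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.*, **158**, 679-710.

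[3] Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *J. Roy. Statist. Soc. B*, **79**, 323-380.

[4] Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *Ann. Statist.*, **29**, 1264-1280.

[5] Ghosal, S., Lember, J. and van der Vaart, A.W. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Statist.*, **2**, 63-89.

[6] Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, **29**, 1233-1263.

[7] Güntürk, C.S. and Li, W. (2021). Approximation with one-bit polynomials in Bernstein form. arXiv:2112.09183.

[8] Hairault, A., Robert, C.P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

[9] Kleijn, B.J.K. and van der Vaart, A.W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, **34**, 837-877.

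[10] Kruijer, W. and van der Vaart, A.W. (2008). Posterior convergence rates for Dirichlet mixtures of beta densities. *J. Statist. Plann. Inference*, **138**, 1981-1992.

[11] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

[12] Logan, B.F. (1983). Extremal problems for positive-definite bandlimited functions. II. *SIAM J. Math. Anal.*, **14**, 253-257.

[13] Lorentz, G.G. (1963). The degree of approximation by polynomials with positive coefficients. *Math. Ann.*, **151**, 239-251.

[14] Petrone, S. (1999). Bayesian density estimation using Bernstein polynomials. *Canad. J. Statist.*, **27**, 105-126.

[15] Petrone, S. and Wasserman, L. (2002). Consistency of Bernstein polynomial posteriors. *J. Roy. Statist. Soc. B*, **64**, 79-100.

[16] Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *Ann. Statist.*, **38**, 146-180.

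[17] Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, **45**, 833-865.

[18] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[19] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

[20] Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339-362.
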